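# Approximating a Dynamic Patrol Problem in the Plane: Doubly Exponential Algorithms and Lower Bounds under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

A patrol chooses one location in each of $T$ time-steps, with no constraint on its movement. It must come close to each of $M$ moving visitors at least once, where distances carry time-dependent weights. This min-max-min objective was proposed by Maier and Hamacher. We ask how the cost of approximating it grows with $T$.

For a fixed block norm in the plane, we find a $(1+\varepsilon)$-approximation with an expected number of $(1/\varepsilon)^{2^{O(T)}}M\log M$ operations. Under the Exponential Time Hypothesis (ETH), no constant factor is attainable in time $2^{2^{o(T)}}$ times a polynomial, even on a line. The upper bound extends, still doubly exponential in $T$, to factor $1+\varepsilon$ for finite sets of sites among polygonal barriers and to factor 6 in arbitrary metrics. In a normed plane, one exponential disappears if either the weights or the demand points are constant in time.

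**Keywords:** dynamic location, patrol, center objective, parameterized approximation, barriers

## 1 Introduction

Maier and Hamacher [MH15] model staff at public events by location problems in which both the demand points and their weights change over time. For a safety patrol they propose an objective under which each visitor only has to be approached once. They then analyze the median objective, which they reduce to a static problem with $T$ facilities. The patrol objective is not analyzed.

If the data do not change, the patrol problem is the weighted $T$-center problem. In the plane, that problem has approximation schemes whose running time is singly exponential in $T$. This suggests a question: *does time-dependence make the patrol problem harder than its static counterpart, and by how much?*

We show that, under ETH, it costs one more exponential. In a normed plane this happens only when positions and weights both vary, which is the combination considered in [MH15]. The same jump occurs, unconditionally, in the number of visitors needed to certify that a patrol is nearly optimal.

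Section 2 reviews related work, and Section 3 states the problem and the results. Section 4 proves the lower bounds. Section 5 shows how to round a random patrol to a single trajectory and derives the algorithms. Open problems are collected in Section 6.

## 2 Literature Summary

The finite dominating set of [MH15] was extended to tree-structured median problems by Maier, Ullmert and Hamacher [MUH18]. We know of no later analysis of the patrol objective. The covering condition behind it appears in work on controlling function classes, see Kupavskii, Pach and Tardos [KPT17]. There the visitors are all Lipschitz functions and the question is one of existence.

Plesník [Ple87] gave a polynomial 2-approximation for the static weighted center problem. Bădoiu, Har-Peled and Indyk [BHI02] gave a parameterized approximation scheme for the unweighted Euclidean case. Abbasi et al. [ABB+23] obtained such schemes for weighted clients in doubling and planar metrics, with dependence $2^{O_\varepsilon(T\operatorname{polylog}T)}$ on the number $T$ of centers.

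Weights that depend only on the center give the non-uniform center problem. It has no polynomial constant-factor approximation unless P = NP [CGK16], but it has one in time $2^{O(T\log T)}$ times a polynomial [BFM21]. All these objectives are special cases of ours. Their parameterized algorithms use that a client has one position and that all centers rank the clients by weight in the same order. Both properties fail here.

Our certificate bounds are approximate Helly theorems. The closest result we know is that of Langberg and Schulman [LS09] for unions of fat convex sets. In a normed plane, the trajectories that serve a visitor form a union of $T$ unbounded cylinders, which are not fat. In our other settings there is no convexity.

We borrow several techniques: iterative reweighting [Cla95], sample compression [LW86], lexicographic Helly arguments [Ame94], and the refinement step in the proof of the sunflower lemma [ER60]. Proving doubly exponential lower bounds by compressing the parameter follows the pattern of [CPP16].

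## 3 Problem Formulation

Let $(E,\operatorname{dist})$ be a metric space, $\mathcal T=\{1,\dots,T\}$ and $\mathcal M=\{1,\dots,M\}$ with $M\ge2$. At time $t$, visitor $m$ is at the demand point $d_{tm}\in E$ and has weight $w_{tm}>0$. A visitor with a zero weight could simply be deleted. For a trajectory $X=(x_t)\in E^T$ and a nonempty set $\mathcal S\subseteq\mathcal M$, put

$$f_m(X)=\min_{t\in\mathcal T}w_{tm}\operatorname{dist}(d_{tm},x_t),\qquad F_{\mathcal S}(X)=\max_{m\in\mathcal S}f_m(X),\qquad r^*(\mathcal S)=\inf_XF_{\mathcal S}(X).$$

The problem, which is objective (2) of [MH15], is

$$\min_{X\in E^T}F_{\mathcal M}(X).\tag{1FDynPatrol}$$

We call $\mathcal S$ a *$C$-certificate* if $r^*(\mathcal M)\le C\,r^*(\mathcal S)$. Three settings are considered.

- **(S1)** $E=\mathbb R^2$ with a norm.
- **(S2)** $E$ is a set of vertices of a finite, connected, edge-weighted planar graph, with shortest-path distances.
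- **(S3)** $E$ is any metric space.

Setting (S2) includes any finite set of sites in a connected polygonal region with barriers. To see this, draw a shortest polygonal path between each pair of sites and insert vertices where paths meet.

We count arithmetic operations, random draws and distance evaluations. In (S1), solving a weighted 1-center problem with three points also counts as one operation. For a fixed block norm this is a linear program of constant size. Throughout, $0<\varepsilon\le1/2$.

**Theorem 3.1.** *A randomized algorithm always returns a trajectory $Y$ and a set $\mathcal S$ with $F_{\mathcal M}(Y)\le C\,r^*(\mathcal S)$, within the following bounds. In particular, $Y$ is a $C$-approximation and $\mathcal S$ is a $C$-certificate.*

| Setting | $C$ | Size of $\mathcal S$ | Expected operations |
|---|---|---|---|
| (S1) | $1+\varepsilon$ | $(1/\varepsilon)^{O(6^T)}$ | $(1/\varepsilon)^{O(T6^T)}M\log M$ |
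| (S2) | $1+\varepsilon$ | $2^{2^{O_\varepsilon(T)}}$ | $2^{2^{O_\varepsilon(T)}}(M+\lvert E\rvert)\log M$ |
| (S3) | $6$ | $2^{O(6^T)}$ | $2^{O(T6^T)}M\log M$ |

Write $|\mathcal I|$ for the binary length of an instance. For randomized algorithms, ETH is meant in its randomized form.

**Theorem 3.2.** *Let $C>1$ be a constant. The following hold on the real line.*

*(i) For every $T\ge2$, some instance has no $C$-certificate smaller than $2^{2^{\lfloor(T-1)/2\rfloor}}$, and some instance has no $(1+\varepsilon)$-certificate smaller than $(1/\varepsilon)^{2^{\lfloor T/2\rfloor-1}}$.*

*(ii) Under ETH, there is no $C$-approximation in time $2^{2^{o(T)}}|\mathcal I|^{O(1)}$.*

*(iii) Under ETH, there is no $(1+\varepsilon)$-approximation scheme with running time $\varphi(T)(1/\varepsilon)^{2^{o(T)}}|\mathcal I|^{O(1)}$, for any function $\varphi$.*

*All three statements also hold in (S2), and in the plane with any fixed block norm with rational extreme points. Statement (i) holds in every normed plane.*

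**Theorem 3.3.** *In (S1), the bounds of Theorem 3.1 improve as follows.*

*(i) If $w_{tm}$ does not depend on $t$, then $|\mathcal S|\le(T/\varepsilon)^{O(T)}$ is achieved with $(T/\varepsilon)^{O(T^2)}M\log M$ expected operations.*

*(ii) If $d_{tm}$ does not depend on $t$, then $|\mathcal S|\le(T/\varepsilon)^{O(T^3)}$ is achieved with $(T/\varepsilon)^{O(T^4)}M\log M$ expected operations.*

Part (ii) covers the static $T$-center problem with an arbitrary matrix of weights between facilities and clients.

## 4 1FDynPatrol on a Line: Lower Bounds

### 4.1 Clauses and Selectors

Fix $C>1$ and put $b=\lceil C\rceil$. For a closed interval $I$, let $I^+$ be the concentric interval that is $C$ times as long, and let $\emptyset^+=\emptyset$.

A *clause* is a tuple $(I_1,\dots,I_T)$ in which each entry is empty or a closed interval with distinct integer endpoints. A point $X\in\mathbb R^T$ *satisfies* the clause if some $x_t$ lies in the interior of $I_t$. It *weakly satisfies* the clause if $x_t\in I_t^+$ for some $t$.

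**Lemma 4.1.** *A set of clauses can be converted into an instance with $T+1$ visitors per clause such that:*

*(i) if $X$ satisfies a clause, then $f_m(X)<1$ for all visitors of that clause;*

*(ii) if $F_{\mathcal M}(X)\le C$, then $X$ weakly satisfies all clauses.*

*Proof.* Make copies $j=0,\dots,T$ of each clause. In copy $j$, replace every empty entry by the filler $[3bj-1,3bj+1]$. Each copy becomes a visitor. Its demand points are the midpoints of its intervals, and its weights are the reciprocals of their half-lengths. This gives (i).

The enlarged fillers are pairwise disjoint, so at most $T$ copies of a clause are served within cost $C$ through fillers. Some copy must be served through an original interval, which gives (ii). □

A *$(T,N)$-selector*, with $N\ge2$, consists of *main clauses* $Z_1,\dots,Z_N$, a set $\mathcal A$ of *auxiliary clauses*, and points $X^1,\dots,X^N\in\mathbb Z^T$ such that:

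- **(a)** $X^i$ satisfies all of $\mathcal A$ and every $Z_j$ with $j\ne i$.
- **(b)** No point weakly satisfies all main and auxiliary clauses.
- **(c)** $|\mathcal A|+2\le3(N-1)$, and all endpoints and coordinates have absolute value less than $(8b)^N$.

A trajectory that respects $\mathcal A$ must therefore give up a main clause, and it may choose which one.

**Example 4.2.** (i) Put $u_i=(4b)^i$ for $i\ge0$. For $i\ge1$ let

$$P_i=[u_i-1,u_i+1],\qquad G_i=[-2u_{i-1},2u_{i-1}].$$

The interior of $G_i$ contains $u_j$ for all $j<i$. Also $P_i^+\cap G_i^+=\emptyset$, because $2bu_{i-1}=u_i/2<u_i-b$. Since $P_1^+\cap P_2^+=\emptyset$, the data $Z_1=(P_2)$, $Z_2=(P_1)$, $X^i=u_i$ and $\mathcal A=\emptyset$ form a $(1,2)$-selector.

(ii) Let $C=1+\varepsilon$ and $N=\lceil1/\varepsilon\rceil$. For $1\le i\le N$ put $L_i=[3,4i+1]$ and $R_i=[4i-1,4N+1]$, and let $L_0=R_{N+1}=\emptyset$. Take

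$$Z_i=(L_{i-1},R_{i+1}),\qquad\mathcal A=\{(R_{i+1},L_i):1\le i<N\},\qquad X^i=(4i,4i).$$

Properties (a) and (c) are immediate. For $1\le i<N$, the gap between $L_i$ and $R_{i+1}$ is 2 and their half-lengths sum to $2N-2<2/\varepsilon$. Hence $L_i^+\cap R_{i+1}^+=\emptyset$. A point weakly satisfying all clauses would therefore obey

$$x_1\notin L_{i-1}^+\ \Rightarrow\ x_2\in R_{i+1}^+\ \Rightarrow\ x_2\notin L_i^+\ \Rightarrow\ x_1\in R_{i+1}^+\ \Rightarrow\ x_1\notin L_i^+ .$$

By induction $x_1\notin L_{N-1}^+$, so $Z_N$ fails. This proves (b), and we have a $(2,N)$-selector.

### 4.2 Squaring a Selector

The double exponential comes from using the same time-steps twice, at two scales. The choice made at the coarse scale is stored in two new time-steps. This frees all old time-steps to make a second choice.

**Theorem 4.3.** *A $(T,N)$-selector yields a $(T+2,N^2)$-selector.*

*Proof.* Put $D=(8b)^N$ and $\bar\imath=N+1-i$. For a clause $Z$, let $DZ$ be its dilation by $D$, and let $DX^i+Z$ be its coordinatewise translate. The new points are

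$$X^{ij}=(DX^i+X^j,\ u_i,\ u_{\bar\imath}).$$

For all $A\in\mathcal A$ and $1\le i,j\le N$, take the clauses

1. $(DA,\emptyset,\emptyset)$;
2. $(DZ_i,P_i,\emptyset)$ and $(DZ_i,\emptyset,P_{\bar\imath})$;
3. $(DX^i+A,\ G_i,\ G_{\bar\imath})$;
4. $Z_{ij}=(DX^i+Z_j,\ G_i,\ G_{\bar\imath})$.

The clauses of type 4 are the main clauses.

*Property (a).* Suppose $X^i$ satisfies a clause $Z$. By integrality, it does so at distance at least 1 from the endpoints. All coordinates of $X^j$ are smaller than $D$ in absolute value, so $DX^i+X^j$ satisfies $DZ$.

Hence $X^{ij}$ satisfies type 1, and type 2 for indices other than $i$. For index $i$, type 2 is satisfied in the last two coordinates.

Now take a clause of type 3 or 4 with first index $h$. If $h>i$, then $u_i$ is interior to $G_h$. If $h<i$, then $u_{\bar\imath}$ is interior to $G_{\bar h}$. If $h=i$, then property (a) for $X^j$ shows that the clause is satisfied unless it is $Z_{ij}$.

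*Property (b).* Suppose $(X,y,z)$ weakly satisfies all new clauses. By type 1, $X/D$ weakly satisfies $\mathcal A$. It therefore fails to weakly satisfy some $Z_i$. Type 2 forces $y\in P_i^+$ and $z\in P_{\bar\imath}^+$, so $y\notin G_i^+$ and $z\notin G_{\bar\imath}^+$. By types 3 and 4, $X-DX^i$ weakly satisfies all old clauses, a contradiction.

*Property (c).* The new auxiliary set $\mathcal A'$ satisfies
$$|\mathcal A'|+2\le(|\mathcal A|+2)(N+1)\le3(N^2-1).$$
All new numbers have absolute value less than $D^2\le(8b)^{N^2}$. □

### 4.3 Proof of Theorem 3.2

Apply Theorem 4.3 $n$ times to Example 4.2. This gives a $(2n+1,2^{2^n})$-selector for every $C$, and a $(2n+2,\lceil1/\varepsilon\rceil^{2^n})$-selector for $C=1+\varepsilon$. Both are constructible in time polynomial in their number $N$ of main clauses.

*Part (i).* Add an empty time-step if necessary, and convert all clauses by Lemma 4.1. Then $r^*(\mathcal M)\ge C$. A set $\mathcal S$ of fewer than $N$ visitors contains no visitor of some $Z_i$. Thus $r^*(\mathcal S)\le F_{\mathcal S}(X^i)<1$, and $\mathcal S$ is not a $C$-certificate.

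*A reduction from Clique.* Under ETH there is no constant $a$ such that, for every fixed $k$, $k$-Clique on $\nu$ vertices is solvable in time $O_k(\nu^a)$. Indeed, splitting a 3-coloring instance with $v$ vertices into $k$ parts gives a $k$-Clique instance with at most $k3^{\lceil v/k\rceil}$ vertices. Such an $a$ would make 3-coloring subexponential, contrary to ETH [IPZ01].

Take a $(T_0,N)$-selector with $N\ge\nu$, and pad the graph with isolated vertices to the vertex set $\{1,\dots,N\}$. Use $k\ge2$ blocks of $T_0$ time-steps, with a copy of $\mathcal A$ in each block. For every two blocks and every ordered pair $(i,j)$ of equal or nonadjacent vertices, add the clause consisting of $Z_i$ in the first block and $Z_j$ in the second. All other entries are empty.

If $i_1,\dots,i_k$ is a clique, then $(X^{i_1},\dots,X^{i_k})$ satisfies all clauses. Conversely, let a point weakly satisfy all clauses. By (b), it fails to weakly satisfy some main clause in each block, and the indices of these clauses form a clique.

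By Lemma 4.1, a $C$-approximate trajectory thus has value at most $C$ exactly when the graph has a $k$-clique. The instance has $T=kT_0$, and $|\mathcal I|=O(N^4)$ for fixed $k$ and $b$.

*Part (ii).* Take the least $n$ with $N=2^{2^n}\ge\nu$, so that $N\le\nu^2$ and $T=k(2n+1)$. For fixed $k$ and large $\nu$, we have $2^{2^{o(T)}}\le N$. The running time is then polynomial in $\nu$, with an exponent independent of $k$.

*Part (iii).* Let $g(T)=2^{o(T)}$ be the exponent of $1/\varepsilon$. Given $k$, fix $n$ with $g(k(2n+2))\le2^n$, and put $1/\varepsilon=\lceil\nu^{1/2^n}\rceil$. Then $T$ depends only on $k$, $N=O_k(\nu)$ and $(1/\varepsilon)^{g(T)}\le N$. The same contradiction follows.

*Other spaces.* In a normed plane, put the instance on the line spanned by a unit vector $e$. A linear functional of norm one that maps $e$ to 1 projects every trajectory to that line without increasing its cost. For (S2), let $E$ be the path formed by the demand points and the coordinates of the $X^i$. □

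## 5 1FDynPatrol in Metric Spaces: Approximation Results

The algorithm first constructs a random trajectory that serves each individual visitor with probability very close to one. It then rounds this to one trajectory that serves everybody. We begin with the rounding.

### 5.1 Rounding a Random Trajectory

A closed ball $B(d,\rho)$ *avoids* $y$ if $\operatorname{dist}(y,d)>\theta\rho$. Here $\theta=1+\varepsilon$ in (S1) and (S2), and $\theta=3$ in (S3). If a ball of radius $\rho$ contains $x$ and avoids $y$, then

$$(\theta-1)\rho<\operatorname{dist}(x,y).\tag{1}$$

In (S1), greedy selection and a comparison of areas give the following covering fact.

> **(Cov)** A finite subset of a ball of radius $\rho$ is covered by at most $(1+2/\xi)^2$ balls of radius $\xi\rho$ centered in that subset.

A *piece* of a ball of radius $\rho$ is a subset of it. In (S1) only, a piece must also have diameter at most $\varepsilon^2\rho/2$. Every finite subset of a ball is then a union of at most $\lambda$ pieces, where $\lambda=81/\varepsilon^4$ in (S1) and $\lambda=1$ otherwise.

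For (S2) we use the bound on the scatter dimension of planar graphs.

**Theorem 5.1** (Abbasi et al. [ABB+23, Theorem 1.6]). *For every $\xi\in(0,1)$ there is a number $\Delta(\xi)$ with the following property. In an edge-weighted planar graph, every sequence of vertex pairs $(c_i,d_i)$ with $\operatorname{dist}(c_i,d_i)>1+\xi$ for all $i$, and $\operatorname{dist}(c_j,d_i)\le1$ for all $i<j$, has length at most $\Delta(\xi)$.*

**Lemma 5.2.** *The following holds with $\ell=1$ in (S1) and (S3), and with some $\ell=\ell(\varepsilon)$ in (S2). For $i=1,\dots,\ell$, let $Q_i$ be a piece of a ball that avoids a point $c_i$, and suppose $c_j\in Q_i$ whenever $i<j$. Let $x,y\in\bigcap_iQ_i$. Then every ball that contains $x$ and avoids $y$ has radius less than $\operatorname{dist}(x,c_1)/2$.*

*Proof.* Denote the balls by $B(d_i,\rho_i)$, giving the last ball the index $\ell+1$. Put $c_{\ell+1}=y$ and $D=\operatorname{dist}(x,c_1)$.

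In (S1), inequality (1) gives $\varepsilon\rho_2<\operatorname{dist}(x,y)\le\varepsilon^2\rho_1/2<\varepsilon D/2$.

In (S3), it gives $2\rho_2<\operatorname{dist}(x,y)\le2\rho_1<D$.

In (S2), it gives $\varepsilon\rho_1<D$, and $\varepsilon\rho_j<\operatorname{dist}(x,c_j)\le2\rho_i$ for $i<j$. Suppose $\rho_{\ell+1}\ge D/2$. Then all radii lie in $[\varepsilon D/4,\,2D/\varepsilon^2]$. Cover this range by $O(\varepsilon^{-1}\log(1/\varepsilon))$ classes of the form $[\rho/(1+\varepsilon/3),\rho]$. Within one class,
$$\operatorname{dist}(c_i,d_i)>(1+\varepsilon/2)\rho,\qquad\operatorname{dist}(c_j,d_i)\le\rho\quad(i<j).$$
After rescaling, Theorem 5.1 bounds the size of each class by $\Delta(\varepsilon/2)$. This is a contradiction once $\ell$ is large enough in terms of $\varepsilon$. □

Let $I$ be a set of time-steps and $\mu$ a finitely supported probability measure on $E^I$, with marginals $\mu_t$. Write $\mu|S$ for $\mu$ conditioned on $S$. A pair $(t,B)$, with $B$ a ball, *catches* $X$ if $x_t\in B$. Define

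$$a(n,k)=\big((2\ell+1)^n-1\big)(2^k-1),\qquad\delta(n,k)=(4\lambda)^{-a(n,k)}.$$

**Theorem 5.3.** *Let $|I|=n$ and $k\ge0$. There is a trajectory $Y$, with $y_t\in\operatorname{supp}\mu_t$ for all $t$, that has the following property. For every list of at most $k$ pairs $(t,B)$ in which $B$ avoids $y_t$, the trajectories caught by no pair have measure at least $\delta(n,k)$.*

*Proof.* We use induction on $n+k$. The cases $n=0$ and $k=0$ are trivial.

*Step 1: reference points.* Call $c$ *close to $x$ at time $t$* if

$$\mu_t\{z:\operatorname{dist}(x,z)<\operatorname{dist}(x,c)\}<\tfrac1{2k}.$$

For each $x$, the close points have $\mu_t$-measure at least $1/(2k)$: they include the smallest ball around $x$ with at least that measure. Averaging over one time-step after another, we find points $c_t\in\operatorname{supp}\mu_t$ and a set $S\subseteq\operatorname{supp}\mu$ with $\mu(S)\ge(2k)^{-n}$, such that $c_t$ is close to $x_t$ for all $X\in S$ and all $t$.

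*Step 2: refinement.* We now shrink $S$ by refining time-steps, each at most $\ell$ times. Let $J$ be the set of time-steps already refined $\ell$ times. Every $t\notin J$ has a *probe* $z_t$. Before the first refinement of $t$ the probe is $c_t$. Afterwards it is the $t$-th entry of an arbitrarily chosen member of the current $S$.

Suppose that for some $t\notin J$ and some ball $B$ avoiding $z_t$, the pair $(t,B)$ catches at least a fraction $\delta(|J|,k)/(2k)$ of $S$. Then *refine* $t$: choose a piece $Q$ of $B$ carrying at least $1/\lambda$ of the caught measure, and replace $S$ by $\{X\in S:x_t\in Q\}$. Stop when no refinement is possible.

Order the time-steps by their entry into $J$, with those that never enter placed last. Each refinement of the $(j+1)$-th time-step occurs while $|J|\le j$, so it retains at least a fraction $\delta(j,k)/(2k\lambda)$. The final set therefore satisfies

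$$\mu(S)\ge\sigma:=(2k)^{-n}\prod_{j<n}\Big(\frac{\delta(j,k)}{2k\lambda}\Big)^{\ell}.$$

We have $4k^2\lambda\le(4\lambda)^k$, $k\le2^k-1$ and

$$\ell\sum_{j<n}a(j,k)=\tfrac12a(n,k)-\ell n(2^k-1).$$

Hence $\sigma\ge\delta(n,k)^{1/2}$. Since $a(n,k-1)\le a(n,k)/2$, it follows that

$$\sigma\,\delta(n,k-1)\ge\delta(n,k).\tag{2}$$

There are two cases.

**Case 1: $|J|=j<n$.** Choose $(y_t)_{t\in J}$ by induction with parameters $(j,k)$, for the projection of $\mu|S$ to $E^J$. Put $y_t=z_t$ for $t\notin J$.

Given a list, at least a fraction $\delta(j,k)$ of $S$ escapes its pairs with $t\in J$. By the stopping rule, the other pairs together catch at most a fraction $\delta(j,k)/2$. The escaping measure is thus at least $\mu(S)\delta(j,k)/2$. This is at least $\sigma$, because the $(j+1)$-th time-step was refined fewer than $\ell$ times.

**Case 2: $J=I$.** Choose $Y$ by induction with parameters $(n,k-1)$, for $\mu|S$. If some pair of the list catches no member of $S$, delete it and apply (2).

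Otherwise, each listed pair $(t,B)$ catches some $X\in S$. Both $x_t$ and $y_t$ lie in all pieces used to refine $t$. Apply Lemma 5.2 to these pieces and their probes. It shows that $B$ has radius less than $\operatorname{dist}(x_t,c_t)/2$. All points of $B$ are therefore nearer to $x_t$ than $c_t$ is, and Step 1 gives $\mu_t(B)<1/(2k)$. So a measure of at least $1/2\ge\delta(n,k)$ escapes the whole list. □

If only lists from a given finite family of pairs matter, Step 2 needs to examine only that family. The proof is then an algorithm.

### 5.2 Reweighting Algorithm

For a nonempty set $A$ of visitors, let $z_t(A)$ minimize $\max_{m\in A}w_{tm}\operatorname{dist}(d_{tm},\cdot)$. Break ties lexicographically in (S1), and by a fixed order in (S2). In (S3) only singletons $A$ are used. Put

$$(p,\kappa)=(3,1)\ \text{in (S1)},\qquad(\ell+1,1+\varepsilon)\ \text{in (S2)},\qquad(1,2)\ \text{in (S3)}.$$

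A *candidate* of $\mathcal S$ is a trajectory $(z_t(A_t))_t$ with $A_t\subseteq\mathcal S$ and $1\le|A_t|\le p$. The candidates form a finite dominating set up to the factor $\kappa$.

**Lemma 5.4.** *Some candidate $X$ of $\mathcal S$ has $F_{\mathcal S}(X)\le\kappa\,r^*(\mathcal S)$.*

*Proof.* Let $X'$ be any trajectory and $r=F_{\mathcal S}(X')$. As there are finitely many candidates, it suffices to find one of value at most $\kappa r$.

Fix $t$ and consider the group of visitors in $\mathcal S$ whose balls $B(d_{tm},r/w_{tm})$ contain $x'_t$. We find $A$ such that $z_t(A)$ serves this group within cost $\kappa r$. If the group is empty, any singleton will do. Otherwise let $m_0$ be a member with the largest weight at time $t$.

In (S3), take $A=\{m_0\}$ and use the triangle inequality.

In (S2), start with $A=\{m_0\}$. While the ball of some group member avoids $z_t(A)$, add that member to $A$. The point $z_t(A)$ always lies in the balls of all members of $A$. If there were $\ell+1$ additions, Lemma 5.2 would give the last ball a radius less than $\operatorname{dist}(x'_t,d_{tm_0})/2\le r/w_{tm_0}$. This contradicts the choice of $m_0$.

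In (S1), consider the cones $\{(v,x)\in\mathbb R^3:w_{tm}\|d_{tm}-x\|\le v\}$ of the group, and take the lexicographic minimum of their intersection. The lexicographically smaller points form a convex set that misses this intersection. By Helly's theorem, that set already misses the intersection of at most three cones. Let $A$ consist of their visitors. □

Put $\delta=\delta(T,T)$, $\eta=\delta/3$ and $g=pT$. Let $s>g$ be the least integer with $s^g(1-\eta)^{s-g}\le1/2$. Then $s=O((g/\eta)\log(g/\eta))$.

---

**Algorithm 1: Approximating 1FDynPatrol**

**input:** demand points $d_{tm}$ and weights $w_{tm}$
**output:** a trajectory $Y$ and a certificate

1. Give each visitor multiplicity 1.
2. Repeat until $K=\lceil\eta^{-1}\log_2(2M)\rceil$ rounds have been accepted:
   - Draw $s$ visitors independently, in proportion to their multiplicities. Call the resulting set $\mathcal S$.
   - Find a candidate $X$ of $\mathcal S$ minimizing $F_{\mathcal S}$, and put $V=\{m:f_m(X)>F_{\mathcal S}(X)\}$.
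   - If $V$ carries at most a fraction $\eta$ of the total multiplicity, accept the round and double the multiplicities in $V$.
3. Let $r$ be the largest value $F_{\mathcal S}(X)$ of an accepted round. Let $\mu$ be the distribution of $X$ in a uniformly chosen accepted round.
4. Compute $Y$ by Theorem 5.3, with $n=k=T$, for the pairs $(t,B(d_{tm},r/w_{tm}))$.
5. Return $Y$ and the set $\mathcal S$ of a round attaining $r$.

---

*Proof of Theorem 3.1.* We first show that a round is accepted with probability at least $1/2$. A candidate is specified by $g$ indices into the sample. Fix these indices and the visitors drawn there, which fixes $X$.

Let $\tau$ be the largest value for which $\{m:f_m(X)\ge\tau\}$ carries more than a fraction $\eta$ of the multiplicity. If $X$ causes a rejection, then $\tau>F_{\mathcal S}(X)$, so all other draws miss this set. That has probability at most $(1-\eta)^{s-g}$. A union bound over the $s^g$ choices of indices proves the claim.

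The final total multiplicity is at most $M(1+\eta)^K$. If a visitor belongs to $V$ in $v$ accepted rounds, then $2^v\le M(1+\eta)^K$. Hence $v<3\eta K=\delta K$, and

$$\mu\{X:f_m(X)>r\}<\delta\qquad\text{for all }m.\tag{3}$$

Suppose $f_m(Y)>\theta r$. Then each of the $T$ balls of visitor $m$ avoids the corresponding $y_t$, and Theorem 5.3 contradicts (3). With Lemma 5.4 we obtain

$$F_{\mathcal M}(Y)\le\theta r\le\theta\kappa\,r^*(\mathcal S).$$

The factor $\theta\kappa$ equals $1+\varepsilon$, $(1+\varepsilon)^2$ and $6$ in the three settings. In (S2), run the algorithm with $\varepsilon/3$.

A round takes $s^{O(g)}+O(MTs)$ operations. In (S2), the first term carries an extra factor $|E|$ for computing the points $z_t(A)$.

The rounding has at most $2T$ recursion levels. Each level tests $TM$ pairs against $K$ trajectories at most $\ell T+1$ times. Its remaining work is polynomial in $\ell$, $T$ and $K$. Since every fixed power of $\log M$ is $O(M)$, the expected total is

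$$(g/\delta)^{O(g)}M\log M,\tag{4}$$

with $M+|E|$ in place of the factor $M$ in (S2). Substituting $1/\delta\le(4\lambda)^{(4\ell+2)^T}$ here and in the bound on $s$ gives the table. □

### 5.3 Constant Weights or Constant Demand Points

We now work in (S1). Algorithm 1 applies the rounding only to the $T$ balls of a single visitor. With constant weights these balls have equal radii, and with constant demand points they are concentric. Either property permits a much larger $\delta$. Below, $\mu$ is finitely supported on $E^I$ and $n=|I|\le T$.

**Lemma 5.5.** *There is a trajectory $Y$ such that, for all balls $B_t$ of a common radius with $B_t$ avoiding $y_t$,*
$$\mu\{X:x_t\notin B_t\text{ for all }t\in I\}\ge\big(\varepsilon^2/(50T)\big)^n.$$

*Proof.* Use induction on $n$, the case $n=0$ being trivial. Choose $t_0$, $q\in\operatorname{supp}\mu_{t_0}$ and $\varrho$ with $\mu_{t_0}(B(q,\varrho))\ge1/(2T)$ and with $\varrho$ as small as possible. By (Cov), some ball $Q=B(y_{t_0},\varepsilon\varrho/2)$ has $\mu_{t_0}(Q)\ge\varepsilon^2/(50T)$. Condition on $x_{t_0}\in Q$ and choose the other entries of $Y$ by induction.

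If the common radius is less than $\varrho/2$, minimality gives $\mu_t(B_t)<1/(2T)$ for all $t$, so half of the measure escapes. Otherwise $B_{t_0}$ misses $Q$ by (1), and the induction hypothesis applies. □

For the concentric case put $\xi=(\varepsilon/3)^{2T+2}$ and

$$\sigma^{-1}=(2T^2)^T\cdot2T\cdot(1+2/\xi)^2\cdot T2^T=(T/\varepsilon)^{O(T)}.$$

**Lemma 5.6.** *Let $n\ge1$ and $0\le k\le n$. There is a trajectory $Y$ with all entries in $\bigcup_{t\in I}\operatorname{supp}\mu_t$ such that, for every $d\in E$ and every $H\subseteq I$ with $|H|\le k$,*

$$\mu\{X:\|y_t-d\|\le(1+\varepsilon)^n\|x_t-d\|\text{ for all }t\in H\}\ge\sigma^{n(n-1)+k}.\tag{5}$$

*Proof.* Use induction on $n$, and for fixed $n$ on $k$. The case $k=0$ is trivial.

Run Step 1 of Theorem 5.3 with the averaged measure $\frac1n\sum_t\mu_t$ in place of each $\mu_t$, and with threshold $1/(2T^2)$. This gives points $c_t$ and a set $S_0$ with $\mu(S_0)\ge(2T^2)^{-T}$. If every pair $(t,B)$ with $B$ avoiding $c_t$ catches less than a fraction $1/(2T)$ of $S_0$, then $Y=(c_t)$ works.

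Otherwise, let $(t_0,B)$ catch at least this fraction, where $B$ avoids $c_{t_0}$ and has radius $\rho$. Put $r_i=(\varepsilon/3)^{2i+2}\rho$. By (Cov), there is a caught position $q$ such that at least a fraction $(1+2/\xi)^{-2}$ of the caught measure has $x_{t_0}\in B(q,r_T)$.

The point $c_{t_0}$ is close to $q$, and $\|q-c_{t_0}\|>\varepsilon\rho$ by (1). Therefore

$$\mu_t(B(q,\varepsilon\rho))<1/(2T)\qquad\text{for all }t\in I.\tag{6}$$

A trajectory with $x_{t_0}\in B(q,r_T)$ has no entry in at least one of the $T$ annuli $r_i<\|z-q\|\le r_{i-1}$, $1\le i\le T$. By the pigeonhole principle, there are a radius $r=r_i$, a set $J\ni t_0$ and a set $S$ with $\mu(S)\ge\sigma$ such that all $X\in S$ satisfy

$$\|x_t-q\|\le r\quad(t\in J),\qquad\|x_t-q\|>9r/\varepsilon^2\quad(t\notin J).\tag{7}$$

**Case 1: $J=I$.** Choose $Y$ by induction with parameters $(n,k-1)$, for $\mu|S$. Fix $d$ and $H$. If for some $t\in H$ the inequality in (5) holds throughout $S$, delete $t$ from $H$ and apply the induction hypothesis.

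Otherwise, for each $t\in H$, take the smallest ball around $d$ containing all points of $\operatorname{supp}\mu_t$ that violate the inequality. This ball meets $B(q,r_0)$ and avoids $y_t\in B(q,r_0)$. By (1), its radius is less than $2r_0/\varepsilon$, so it lies in $B(q,5r_0/\varepsilon)\subseteq B(q,\varepsilon\rho)$. By (6), the measure in (5) is at least $1/2$.

**Case 2: $O=I\setminus J$ is nonempty.** Choose $(y_t)_{t\in O}$ by induction with parameters $(|O|,|O|)$, for the projection of $\mu|S$. Let $S'$ consist of those $X\in S$ with
$$\|y_t-q\|\le(1+\varepsilon)^{|O|}\|x_t-q\|\qquad\text{for all }t\in O.$$
Then $\mu(S')\ge\sigma^{1+|O|^2}$. Choose $(y_t)_{t\in J}$ by induction with parameters $(|J|,|J|)$, for the projection of $\mu|S'$. The entries of $Y$ also satisfy (7). We use that $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$.

If $\|d-q\|>3r/\varepsilon$, then (7) gives $\|y_t-d\|\le(1+\varepsilon)\|x_t-d\|$ for all $t\in J$ and $X\in S$. The hypothesis for $O$ yields measure at least $\sigma^{1+|O|^2}$.

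If $\|d-q\|\le3r/\varepsilon$, then for $t\in O$ and $X\in S'$ we have

$$\|y_t-d\|\le(1+\tfrac\varepsilon3)\|y_t-q\|,\qquad\|x_t-d\|\ge(1-\tfrac\varepsilon3)\|x_t-q\|.$$

Since $|O|+1\le n$, the inequalities in (5) for $t\in O$ hold throughout $S'$. The hypothesis for $J$ yields measure at least $\sigma^{1+|O|^2+|J|^2}$.

Finally, $1+|O|^2+|J|^2\le n(n-1)+k$. □

*Proof of Theorem 3.3.* For (i), run Algorithm 1 with Lemma 5.5 and $\delta=(\varepsilon^2/(50T))^T$.

For (ii), use Lemma 5.6 with $n=k=T$ and with $\varepsilon/(2T)$ in place of $\varepsilon$. Since $(1+\varepsilon/(2T))^T\le1+\varepsilon$, every trajectory counted in (5) escapes all balls centered at $d$ that avoid the corresponding entries of $Y$. We may thus take $\delta=\sigma^{T^2}=(\varepsilon/T)^{O(T^3)}$.

Both proofs are constructive. In Lemma 5.6, the only centers $d$ that need examination are the $M$ demand points and the at most $TK$ positions in the support. Each rounding therefore takes $M(TK)^{O(1)}$ operations, and the part that depends on the demand points is linear in $MK$. The claimed bounds follow from (4) and the bound on $s$. □

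## 6 Conclusion and Future Research

In a normed plane, the worst-case size of a smallest $(1+\varepsilon)$-certificate for the patrol objective is $(1/\varepsilon)^{2^{\Theta(T)}}$. Under ETH, the same expression describes the parameter dependence of the best approximation scheme for a fixed rational block norm. With static demand points or with constant weights, the exponent of $1/\varepsilon$ is polynomial in $T$.

The bounds match only up to the constant in the second exponent: for certificates, the exponent of $1/\varepsilon$ lies between $\Omega(2^{T/2})$ and $O(6^T)$. We do not claim that the factor 6 in general metrics is optimal. It would also be interesting to include the limits on step length and total length proposed in [MH15], which are not treated here.
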